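# Can the optimal penalty be a sum of scalar penalties?

Claude

*Autonomous unpublished manuscript*

## Abstract

In a linear inverse problem with Gaussian noise, the conditional mean minimizes a least squares criterion plus some penalty, whatever the prior. Many penalties in use are sums of functions of one variable, and we ask when such a sum can be optimal. For any design, square or under-determined, separable penalties (convex or not) can approach the Bayes risk only if the observation has independent coordinates in some basis. For invertible designs we give a necessary and sufficient condition. When the columns of the design are pairwise non-parallel and not all orthogonal, it follows that no prior with independent non-Gaussian entries qualifies, and that a common convex potential can be optimal only if it is quadratic. We also show that a finite bank of filters is optimal only if the posterior is a product measure in some basis, with exceptions confined to lattice priors. Both results come from one rigidity theorem for Legendre transforms that are sums of ridge functions.

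## 1 Introduction

We observe $Y=AZ+B$. The matrix $A\in\mathbb R^{n\times D}$ has rank $n$ and nonzero columns $a_1,\dots,a_D$, and $B\sim\mathcal N(0,\Sigma)$ is independent of $Z$, with $\Sigma\succ0$. The prior $P_Z$ has a finite mean and is not carried by a hyperplane. Write $\psi(y)=\mathbb E(Z\mid Y=y)$ for the minimum mean squared error (MMSE) estimator, $p_Y$ for the density of $Y$ (the *evidence*), and $\|y\|_\Sigma^2=y^\top\Sigma^{-1}y$. Extending [1], Gribonval and Machart [2] showed that there is always a penalty $\phi$ for which $\psi(y)$ minimizes

$$z\mapsto\tfrac12\|y-Az\|_\Sigma^2+\phi(z).\tag{1}$$

### 1.1 Two ways of building a penalty from scalar functions

The penalty of [2] is a function of $D$ variables, and is no easier to describe than the prior. In practice one often chooses between two simpler forms:

$$\phi(z)=\sum_{j=1}^D\phi_j(z_j)\qquad\text{or}\qquad\phi(z)=\sum_{j=1}^M\rho_j(w_j\cdot z).$$

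The first is a *separable* penalty. It covers ridge regression, the Lasso and their smooth or nonconvex variants. The second is a *filter bank* penalty, where $M$ may far exceed $D$. It covers anisotropic total variation and fields of experts [3].

### 1.2 Can such a penalty be the optimal one?

For $A=\Sigma=I$, Lemma 2 of [2] says that the optimal penalty is separable exactly when $p_Y$ is a product. Remark 2 of that paper leaves other invertible designs to the reader. Whitening does not settle them, because it mixes the coordinates. Under-determined designs and filter banks raise a further difficulty: there are more free functions than dimensions, which might be enough to fit interesting priors.

The closest later work is asymptotic. For large random designs, separable convex penalties can reach the limiting per-coordinate risk of Bayesian message passing when a smoothed version of the prior is log-concave [4, 5, 6]. In fixed dimension, Gribonval and Nikolova [7] determined which other noise models admit a representation such as (1). Liu [8] proved that one penalty cannot serve a compactly supported prior, other than a point mass, at two noise levels. We know of no work that answers our question for a given non-orthogonal design.

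### 1.3 Main contributions

Define the *cost of separability*

$$\delta:=\inf\ \mathbb E\|\hat z(Y)-\psi(Y)\|^2 .$$

The infimum is over measurable $\hat z$ that minimize (1) for almost every $y$, for some separable penalty with arbitrary proper $\phi_j:\mathbb R\to\mathbb R\cup\{+\infty\}$. The $\phi_j$ may depend on $A$, $\Sigma$ and $P_Z$. If $Z$ has finite variance, $\delta$ is the infimum of the excess mean squared error over separable penalties.

*Theorem* (informal). If $\delta=0$, then $Y=\sum_{i=1}^nS_ic_i$ for a basis $(c_i)$ and independent scalars $S_i$, and each non-Gaussian component lies along a column of $A$. If $A$ is invertible and the prior is not of lattice type, a filter bank penalty yields $\psi$ if and only if the posterior has independent coordinates in some fixed basis.

So additional columns or filters do not remove the need for a product structure.

### 1.4 Outline

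Section 2 proves a rigidity theorem for Legendre transforms and deduces the main result from it. Section 3 draws the consequences for separable penalties and treats filter banks. Section 4 lists what remains open.

## 2 Steps towards the main result

### 2.1 Ridge sums and a class of transforms

We write $u\cdot x=\sum u_ix_i$, also for complex vectors. A *ridge sum* is a finite sum $\sum_j\rho_j(w_j\cdot x)$ with real $w_j\ne0$ and continuous $\rho_j$. Quadratic polynomials are ridge sums. The following device is classical, and underlies the Darmois–Skitovich theorem [9].

**Lemma 1.** *Let $w_1,\dots,w_M$ be pairwise non-parallel. For each $j$, a homogeneous constant-coefficient operator of order $M-1$ sends $\sum_k\rho_k(w_k\cdot x)$ to $\rho_j^{(M-1)}(w_j\cdot x)$. If the sum is analytic (resp. polynomial) on a ball, so is each term.*

*Proof.* For $k\ne j$ choose $b_k\perp w_k$ with $b_k\cdot w_j=1$. Apply $\prod_{k\ne j}\partial_{b_k}$ in the sense of distributions. ∎

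A measure on $\mathbb R^n$ is *lattice* if it is carried by $\{\xi:\omega\cdot\xi\in c+\mathbb Z\}$ for some real $\omega\ne0$ and $c$. Measures carried by a hyperplane are lattice.

**Definition 1.** The class $\mathcal L_n$ consists of the functions $L(u)=\int e^{\epsilon\,u\cdot\xi}\mu(d\xi)$ that are positive on $\mathbb R^n$, where $\int e^{c\|\xi\|^2}|\mu|(d\xi)<\infty$ for some $c>0$, and either

- (Fourier type) $\epsilon=\mathrm i$ and $\mu$ is an absolutely continuous complex measure, or
- (Laplace type) $\epsilon=1$ and $\mu$ is positive and not lattice.

The class is stable under real invertible affine changes of variable and under restriction to coordinate subspaces. By Fourier inversion, every evidence $p_Y$ belongs to it. Each $L\in\mathcal L_n$ is entire, and $L$ and its derivatives are $O(e^{C\|u\|^2})$ on $\mathbb C^n$. We set

$$K=\log L,\qquad X=\nabla L/L,\qquad H=\nabla^2K .$$

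The maps $X$ and $H$ are meromorphic on $\mathbb C^n$.

**Lemma 2.** *Let $L\in\mathcal L_n$.*

1. *$H$ is positive or negative definite at some real point.*
2. *$X$ has no nonzero period in $\mathbb C^n$.*
3. *If $L=\ell e^Q$ with $\ell,Q$ real polynomials and $\deg Q\le2$, then $\nabla^2Q$ is definite.*

*Proof.* In the Laplace case, $H$ is a non-degenerate covariance matrix at each real point. In the Fourier case, $L\to0$ at real infinity. Hence $K+\eta\|u\|^2$ has a local maximum for small $\eta>0$, and there $H\preceq-2\eta I$. This proves 1.

A period $\omega$ gives $L(\cdot+\omega)=cL$, so $e^{\epsilon\,\omega\cdot\xi}=c$ for $|\mu|$-almost every $\xi$. If $\omega\neq0$, then $\mu$ is lattice. This proves 2.

For 3, restrict to a real line through the origin. In the Fourier case, $\ell e^Q$ tends to $0$ at both ends, so $Q''<0$. In the Laplace case, $Q''\le0$ would make $\log\ell$ strictly convex with logarithmic growth, which is impossible. ∎

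Near a real point where $H$ is invertible, the *local Legendre transform* $\Phi$ is defined by $\Phi(X(u))=u\cdot X(u)-K(u)$. Its gradient is a local inverse of $X$. In Lemmas 3–8 we assume that $n\ge2$, that $L\in\mathcal L_n$, and that on some ball

$$\Phi(x)=\sum_{j=1}^M\rho_j(w_j\cdot x).\tag{2}$$

After merging terms, the $w_j$ are pairwise non-parallel. They span $\mathbb R^n$, so $M\ge2$.

Let $\mathbb K$ be the field generated over $\mathbb C$ by the coordinates $u_i$ and all the quotients $\partial^\alpha L/L$. Under $x=X(u)$, the gradient $\nabla\Phi$ becomes $u$ and the operator $\nabla_x$ becomes $H^{-1}\nabla_u$, which preserves $\mathbb K$. By Lemma 1,

$$t_j:=w_j\cdot X\qquad\text{and}\qquad g_j:=\rho_j^{(M-1)}(t_j)$$

extend to elements of $\mathbb K$, and $dg_j\wedge dt_j=0$. By Lemma 2, $\partial_{w_j}t_j=w_j^\top Hw_j\not\equiv0$.

### 2.2 A dichotomy for each term

Fix $j$ and drop it from the notation. Choose real linear coordinates $u=(s,v)\in\mathbb C\times\mathbb C^{n-1}$ in which $\partial_w=\partial_s$, so that $t=\partial_sK$.

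We use Nevanlinna's functions $T=m+N$, their usual calculus, and two standard estimates [10, 11]. For a nonconstant entire function $f$ of one or several variables and distinct $\zeta_1,\dots,\zeta_q\in\mathbb C$,

$$(q-2)\,T(R,f)\le\sum_{k=1}^qN\Big(R,\frac1{f-\zeta_k}\Big),\qquad T(R,\partial_if)=O(T(R,f)).\tag{3}$$

In this subsection, estimates hold for large $R$ outside a set of finite length.

**Lemma 3.** *For almost every $v\in\mathbb C^{n-1}$ and every $\alpha$, we have $m\big(R,(\partial^\alpha L/L)(\cdot,v)\big)=O(\log R)$.*

*Proof.* Let $F\not\equiv0$ be $L$ or one of its derivatives, and let $F(u_1)\ne0$. For $R\ge1$, the subharmonic functions $R^{-2}\log|F(u_1+Ru)|$ are uniformly bounded above on $\|u\|\le3$ and uniformly bounded below at $0$. By the Riesz decomposition, their gradients are bounded in $L^1$ of the unit ball. Thus

$$\int_{\|u\|\le R}\|\nabla F/F\|=O(R^{2n+1}),$$

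and $\|\nabla F/F\|(1+\|u\|)^{-2n-2}$ is integrable on $\mathbb C^n$. By Fubini's theorem, for almost every $v$ the mean of $\|\nabla F/F\|(s,v)$ over $|s|=R$ is at most $R^{2n+1}$, outside a set of finite length. Jensen's inequality gives $m(R,\partial_iF/F)=O(\log R)$ on that line. Finally, a nonzero $\partial^\alpha L/L$ is a product of such quotients. ∎

**Lemma 4** (dichotomy). *Either $t$ and $g$ are algebraically dependent, or $d(\partial_st)\wedge dt=0$.*

*Proof.* Suppose they are algebraically independent.

*A common inner function.* This is the standard construction of a common right factor (compare [12]). Let $\mathcal I$ be the union of the indeterminacy sets of $t$ and $g$, which has codimension at least $2$. The map $(t,g):\mathbb C^n\setminus\mathcal I\to\mathbb P^1\times\mathbb P^1$ is nonconstant and has rank at most one, so its fibres have pure codimension one. By Remmert's rank theorem [13], each point has a neighbourhood that is mapped onto an irreducible piece of analytic curve, and the map lifts to the normalization of that curve. The curve germs so obtained are analytic continuations of each other. Hence $(t,g)$ factors through their Riemann surface $\mathcal R$.

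By algebraic independence, $\mathcal R$ is not compact. It receives a nonconstant map from a complex line avoiding $\mathcal I$, so its universal cover is $\mathbb C$. Since $\mathbb C^n\setminus\mathcal I$ is simply connected, we can lift to this cover and then extend across $\mathcal I$ by Hartogs' theorem. We obtain

$$t=\tau\circ f,\qquad g=\Gamma\circ f,$$

where $f$ is entire and $\tau,\Gamma$ are meromorphic on $\mathbb C$ and not both rational.

*The function $\tau$ has infinitely many poles.* Suppose not. For almost every $v$, the function $f(\cdot,v)$ is nonconstant and, by Sard's theorem, the line $\mathbb C\times\{v\}$ meets the hypersurface $\{L=0\}$ only at smooth points and transversally. Near such a point,

$$L=(s-s_0(v))^\kappa\times(\text{nonvanishing}),\qquad t=\frac{\kappa}{s-s_0(v)}+(\text{holomorphic}),\tag{4}$$

and $\partial^\alpha L/L$ has a pole of order at most $|\alpha|$. On this line, therefore,

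$$N(R,\partial^\alpha L/L)\le|\alpha|\,N(R,t)=O(T(R,f)).$$

Since $t,g\in\mathbb K$ and $\log R=O(T(R,f))$, Lemma 3 gives $T(R,t)+T(R,g)=O(T(R,f))$ on almost every such line. But one of $\tau,\Gamma$ is transcendental, so it takes some value at infinitely many points $\zeta_k$. By (3), $T(R,t)+T(R,g)\ge(q-2)T(R,f)-O(1)$ for every $q$, a contradiction.

*Conclusion.* Now let $\zeta_1,\zeta_2,\dots$ be the poles of $\tau$. Each component of $\{f=\zeta_k\}$ is a polar component of $t$, hence a component of $\{L=0\}$. It is not invariant under translation in $s$, since $\partial_sL/L$ has no pole along such a component. So (4) holds at its generic points. Comparing with $t=\tau\circ f$, we see that the pole $\zeta_k$ is simple, that $f-\zeta_k$ vanishes to first order, and that $\partial_sf$ equals the constant $\operatorname{Res}_{\zeta_k}\tau/\kappa$ along the component.

Every coefficient $J$ of the form $d(\partial_sf)\wedge df$ thus vanishes on all the reduced divisors $\{f=\zeta_k\}$. If $J\not\equiv0$, then (3), now applied on $\mathbb C^n$, gives

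$$(q-2)T(R,f)\le N(R,1/J)\le T(R,J)+O(1)\le C\,T(R,f),$$

with $C$ independent of $q$. This is impossible, so $d(\partial_sf)\wedge df=0$. The claim follows from $\partial_st=\tau'(f)\,\partial_sf$. ∎

### 2.3 Splitting off one coordinate

For Laplace transforms, the second alternative says that the exponential family has a *cut*, and formula (5) below is familiar in that setting [14]. Under (2), much more is true.

**Lemma 5.** *If $d(\partial_st)\wedge dt=0$, then $K(s,v)=k(s)+\gamma(v)$ after a real linear change of coordinates.*

*Proof.* Work near a real point $(s_0,v_0)$ where $H$ is definite. There $\partial_st$ is a nonvanishing function of $t$. Solving this autonomous differential equation gives $t(s,v)=t(s+\beta(v),v_0)$. Integrating in $s$,

$$L(s,v)=e^{\gamma(v)}L(s+\beta(v),v_0),\tag{5}$$

with $\beta,\gamma$ real analytic near $v_0$. By analyticity, (5) holds for all $s$.

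*The function $\beta$ is at most quadratic.* Let $\nu$ be the first marginal of $|\mu|$, which is not lattice. Disintegrating $\mu$ gives $L(s,v)=\int e^{\epsilon s\xi}L_\xi(v)\,\nu(d\xi)$, where almost every $L_\xi$ is a nonzero entire function of order at most $2$. Uniqueness of Fourier and Laplace transforms, applied to (5) for a countable dense set of $v$, yields

$$L_\xi(v)=L_\xi(v_0)\,e^{\epsilon\xi\beta(v)+\gamma(v)}$$

near $v_0$, for all $\xi$ in a set $E$ carrying $\nu$. Hence $\epsilon(\xi-\xi')\,d\beta=d\log(L_\xi/L_{\xi'})$ for $\xi,\xi'\in E$.

Suppose one of these quotients had a zero or a pole along a hypersurface. Taking residues, the order of each $L_\xi/L_{\xi'}$ along it would be $\omega(\xi-\xi')$ for a fixed $\omega\ne0$. Orders are integers, so $\nu$ would be lattice. The quotients are therefore entire, zero-free and of order at most $2$. By Hadamard's theorem, $\beta$ is a polynomial of degree at most $2$.

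*The quadratic part vanishes.* Absorb the linear part of $\beta$ into $s$ and diagonalize, so that

$$\beta=\tfrac12\sum_{i\le d}\lambda_iv_i^2+\text{const},\qquad\lambda_i\ne0.$$

Suppose $d\ge1$, and write $v=(v',v'')$ with $v'\in\mathbb R^d$. The dual coordinates are $t$ and

$$x=\nabla_vK=t\nabla\beta(v)+\nabla\gamma(v).\tag{6}$$

By (2), the function $v_1=\partial_{x_1}\Phi$ is annihilated by an operator $\mathcal D=\prod_{k=1}^N(\partial_t+c_k\partial_{x_1})$. This is an identity in $\mathbb K$, so it also holds near $(s_0,v_0)$. In the coordinates $(t,v)$, formula (6) shows that $\mathcal Dv_1$ is rational in $t$ with coefficients analytic in $v$. So $\mathcal Dv_1=0$ for the local inverses of (6) at *every* value of $t$, as long as $v$ stays near $v_0$.

Put $(t,x')=R(\hat t,\hat x')$. Then (6) reads

$$\hat x_i=\hat t\lambda_iv_i+R^{-1}\partial_i\gamma\quad(i\le d),\qquad x''=\nabla_{v''}\gamma .$$

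At $R^{-1}=0$, $\hat t=1$, $v=v_0$, the Jacobian in $v$ is invertible, because $\nabla^2_{v''}\gamma$ is a principal block of the definite matrix $H$. So $v$ is analytic in $(R^{-1},\hat t,\hat x',x'')$. As $\mathcal D$ is homogeneous, we may let $R\to\infty$ and conclude that $\mathcal D(x_1/t)=0$. But $\partial_{x_1}\mathcal D(x_1/t)=\partial_t^N(1/t)\ne0$.

Thus $d=0$. Formula (5) gives the splitting locally, and analyticity gives it on $\mathbb R^n$. ∎

### 2.4 The algebraic case

Assume now that every $\rho_j^{(M-1)}$ is an algebraic function. Then $\rho_j$ continues analytically along every path avoiding a finite set $F_j\subset\mathbb C$. So $\Phi$ continues along every path in

$$\mathcal X=\{x\in\mathbb C^n:\ w_j\cdot x\notin F_j\text{ for all }j\}.$$

The identities $L(\nabla\Phi)=e^{x\cdot\nabla\Phi-\Phi}$ and $\nabla L(\nabla\Phi)=xL(\nabla\Phi)$ persist, because $L$ is entire. Hence

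$$X(\nabla\Phi(x))=x\quad\text{on every branch of }\Phi.\tag{7}$$

The branch of one term can be changed without affecting the others.

**Lemma 6.** *Let $x_0\in\mathcal X$. Every loop in $\mathbb C\setminus F_j$ based at $w_j\cdot x_0$ is homotopic to the $j$-th projection of a loop in $\mathcal X$, based at $x_0$, whose other projections are null-homotopic.*

*Proof.* Choose $b\perp w_j$ with $w_k\cdot b\ne0$ for all $k\neq j$. Travel to $x_0+Rb$ inside $\mathcal X\cap(x_0+\mathbb Cb)$, trace the given loop by moving parallel to $w_j$, and return along the same path. For large $R$, the middle stage keeps each $w_k\cdot x$, $k\ne j$, in a disc disjoint from $F_k$. ∎

**Lemma 7.** *Each $\rho_j'$ is algebraic, and $L=\ell e^Q$ with $\ell,Q$ real polynomials and $\deg Q\le2$.*

*Proof.* Consider a loop that fixes the germ $\rho_j^{(M-1)}$. It adds a polynomial $P$ to $\rho_j'$, and its $N$-th power adds $NP$. By Lemma 6 and (7),

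$$X\big(u+NP(t_j(u))\,w_j\big)=X(u)\tag{8}$$

on an open set. Take a line $u_1+sw_j$ through this set on which $t_j$ is nonconstant, and put $\theta(s)=P(t_j(u_1+sw_j))$. This function is meromorphic on $\mathbb C$, and $\theta(s+N\theta(s))=\theta(s)$ off its poles.

It follows that $s\mapsto s+N\theta(s)$ is injective off the poles, hence is a Möbius map. If $\theta$ had a finite pole, both $s+\theta$ and $s+2\theta$ would be bounded at infinity, which is absurd. So $\theta$ is affine, and its functional equation makes it constant. Then $P$ is constant, and (8) makes $Pw_j$ a period of $X$. By Lemma 2, $P=0$.

The loops considered form a subgroup of finite index, so $\rho_j'$ has finitely many branches. As an iterated primitive of an algebraic function, it has at most power growth at its singularities, including infinity. It is therefore algebraic.

Thus $\nabla\Phi$ is algebraic, and so is its inverse $X$. Being meromorphic on $\mathbb C^n$, $X$ is rational. Its polar set is $\{L=0\}$, so the divisor of $L$ is that of a polynomial $\ell$, which can be taken real and positive on $\mathbb R^n$. Hadamard's theorem applied to $L/\ell$ ends the proof. ∎

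**Lemma 8.** *The matrix $H(u)$ is diagonal in a real basis that does not depend on $u$.*

*Proof.* By Lemmas 2 and 7, after a real affine change of $u$ and multiplication of $K$ by a sign $\sigma$, we have, up to a constant,

$$K=\tfrac12u\cdot u+\sigma\log\ell,\qquad X=u+\sigma\nabla\ell/\ell .$$

These operations preserve (2) and the algebraicity of the $\rho_j'$. Normalize $\|w_j\|=1$.

*The branch at infinity.* Choose a real ray on which neither the leading form of $\ell$ nor any $w_j\cdot u$ vanishes. Far out in a narrow complex cone around this ray, $X(u)=u+O(1/\|u\|)$, so $X$ has an inverse $U(x)=x+O(1/\|x\|)$. This inverse is a branch of $\nabla\Phi$, because the set $\{u:\ L\ne0,\ \det H\ne0,\ X(u)\in\mathcal X\}$ is connected.

Expand the corresponding branches of the $\rho_j'$ in Puiseux series at infinity. Let $h_j$ be the sum of the terms with negative exponent. It is again algebraic, and we add $0$ to $F_j$ if needed. Comparing homogeneous terms along rays gives

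$$U(x)=x+\sum_jh_j(w_j\cdot x)\,w_j,\qquad\Phi(x)=\tfrac12x\cdot x+\sum_j\chi_j(w_j\cdot x)+\text{const},\tag{9}$$

where $\chi_j'=h_j$. Discard the indices with $h_j\equiv0$. It suffices to show that the remaining $w_j$ are orthogonal. Indeed, $\nabla^2\Phi$ is then diagonal in an orthonormal basis, and so is $H$, first on an open set and then everywhere.

*Identifying $h_j$.* Regard $\ell(sw_j+y)$ as a polynomial in $y\in w_j^\perp$, of degree $d$ say. Let $\ell_j(s)$ be its degree $d$ part, evaluated at a real $b\in w_j^\perp$. Choose $b$ so that $\ell_j\not\equiv0$ and $w_k\cdot b\neq0$ for $k\ne j$.

Take a real point $x^0$ far out in the cone, and continue the identity $(x-U)\,\ell(U)=\sigma\nabla\ell(U)$ along $x=x^0+\mathrm iRb$, $R\ge0$. The number $t=w_j\cdot x$ stays fixed. For $k\ne j$, the modulus $|w_k\cdot x|$ increases to infinity, so the series $h_k$ converges along the whole path and tends to $0$. Take the $w_j$-component of the identity, divide by $(\mathrm iR)^d$, and let $R\to\infty$. With $s_j=t+h_j(t)$, we find

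$$h_j(t)=-\sigma\,\frac{\ell_j'(s_j)}{\ell_j(s_j)}.\tag{10}$$

This holds for $t$ in an interval, hence identically. In particular $\ell_j$ is nonconstant. So $s_j(t)$ inverts the rational map $s\mapsto s+\sigma\ell_j'(s)/\ell_j(s)$, whose degree is at least $2$. Therefore *$h_j$ has at least two branches*. Differentiation and (10) also give

$$\chi_j+\tfrac12h_j^2=-\sigma\log\ell_j(s_j)+\text{const}.$$

*Orthogonality.* Put

$$W(x)=\sum_{j<k}(w_j\cdot w_k)\,h_j(w_j\cdot x)\,h_k(w_k\cdot x).$$

Inserting (9) into $K(U)=x\cdot U-\Phi$ gives $\sigma\log\ell(U)=-W-\sum_j(\chi_j+\frac12h_j^2)+\text{const}$. Hence

$$e^{\sigma W}=\text{const}\cdot\frac{\prod_j\ell_j(s_j)}{\ell(U)} .$$

So $W$ and $e^W$ are both algebraic. A nonconstant algebraic function of one variable has a pole on its compact Riemann surface, where its exponential has an essential singularity. Restricting to lines, we conclude that $W$ is constant.

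By Lemma 6, $W$ keeps the same value when $h_j$, $h_k$, or both are replaced by other branches $\tilde h_j,\tilde h_k$. The alternating sum of these four identities is

$$(w_j\cdot w_k)(\tilde h_j-h_j)(\tilde h_k-h_k)=0 .$$

Thus $w_j\cdot w_k=0$. ∎

**Theorem 1** (rigidity). *Let $L\in\mathcal L_n$. If a local Legendre transform of $\log L$ is a ridge sum on some ball, then there is a basis $(c_i)$ of $\mathbb R^n$ such that $L(\sum_is_ic_i)=\prod_iL_i(s_i)$, with $L_i\in\mathcal L_1$.*

*Proof.* We argue by induction, the case $n=1$ being trivial. If all pairs $(t_j,g_j)$ are algebraically dependent, apply Lemma 8. Otherwise Lemmas 4 and 5 give $K=k(s)+\gamma(v)$, with $e^\gamma\in\mathcal L_{n-1}$. Then $\Phi$ is the sum of the local Legendre transforms of $k$ and $\gamma$. Freezing the first variable shows that the latter is a ridge sum, so the induction hypothesis applies. ∎

### 2.5 Back to the inverse problem

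**Theorem 2** (main result). *If $\delta=0$, then $Y=\sum_{i=1}^nS_ic_i$ for a basis $(c_i)$ of $\mathbb R^n$ such that:*

1. *the $S_i$ are independent;*
2. *if $S_i$ is not Gaussian, then $c_i$ is parallel to a column of $A$;*
3. *for some real diagonal matrix $\Delta$,*

$$\Sigma+A\Delta A^\top=\sum_{i:\ S_i\text{ Gaussian}}\operatorname{Var}(S_i)\,c_ic_i^\top .$$

*Conversely, if $A$ is invertible and these conditions hold, then $\psi(y)$ minimizes (1) for every $y$ with a separable penalty.*

*Proof.* Put $V=-\log p_Y$. Differentiating under the integral gives

$$r(y):=\nabla V(y)=\Sigma^{-1}(y-A\psi(y)).$$

Both $r$ and $\psi$ are real analytic. In this proof, $t_j=a_j\cdot r$.

*Necessity.* Let $z,z'$ minimize (1) at $y,y'$ for a separable penalty. Set $\hat t_j=a_j^\top\Sigma^{-1}(y-Az)$, and define $\hat t_j'$ likewise. Replacing $z_j$ by $z_j'$ cannot lower the objective at $y$, so

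$$\phi_j(z_j')-\phi_j(z_j)\ge\hat t_j(z_j'-z_j)-\tfrac12\|a_j\|_\Sigma^2(z_j'-z_j)^2 .$$

Adding the symmetric inequality gives the usual monotonicity of scalar proximity operators:

$$(z_j'-z_j)\big(\hat t_j'-\hat t_j+\|a_j\|_\Sigma^2(z_j'-z_j)\big)\ge0.\tag{11}$$

The penalty no longer appears. If $\delta=0$, a sequence of such estimators converges to $\psi$ almost everywhere. By continuity, (11) then holds for any two values of the map $(\psi_j,t_j)$. A planar set with this property has empty interior, so $d\psi_j\wedge dt_j=0$.

Near a point where $\nabla^2V$ is invertible, it follows that $\psi_j=\eta_j'(a_j\cdot r)$ for an analytic function $\eta_j$. Since $y=\Sigma r+A\psi$, the local Legendre transform of $V$ is, up to a constant,

$$\tfrac12r^\top\Sigma r+\sum_j\eta_j(a_j\cdot r).\tag{12}$$

This is a ridge sum, and the sign change between $V$ and $\log p_Y$ does not affect that property. Theorem 1 gives $V(\sum s_ic_i)=\sum V_i(s_i)$, which is condition 1.

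Consequently (12) also equals $\sum_i\kappa_i(c_i\cdot r)$, where $\kappa_i'(V_i'(s))=s$ on an interval. Observe that

$$\kappa_i\text{ is a polynomial on an interval}\ \Longrightarrow\ S_i\text{ is Gaussian}.\tag{13}$$

Indeed, $V_i'$ is meromorphic on $\mathbb C$, so the identity $\kappa_i'\circ V_i'=\mathrm{id}$ then extends to $\mathbb C$. It makes $V_i'$ entire and injective, hence affine.

If $c_i$ is parallel to no column, Lemma 1 shows that $\kappa_i$ is a polynomial. This proves condition 2. Finally, take Hessians at one point:

$$\Sigma+\sum_j\eta_j''\,a_ja_j^\top=\sum_i\kappa_i''\,c_ic_i^\top .$$

Moving the non-Gaussian terms to the left gives condition 3.

*Sufficiency.* Relabel and rescale so that the non-Gaussian components are indexed by a set $J$, with $c_j=a_j$ for $j\in J$. Write $y=\sum s_ic_i$. Then $t_j=V_j'(s_j)$ for $j\in J$, while $s_i=\mathbb ES_i+\operatorname{Var}(S_i)\,c_i\cdot r$ for $i\notin J$. By condition 3 and $A\psi=y-\Sigma r$,

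$$\psi_j=\mathbf 1_{j\in J}\,s_j+\Delta_{jj}t_j+\text{const}.$$

Put $\theta_j=s_j$ for $j\in J$ and $\theta_j=t_j$ otherwise. Both $\psi_j$ and $t_j$ are functions of $\theta_j$ alone.

By [2, Theorem 2 and Remark 1], $\psi$ is a diffeomorphism onto its range. It minimizes (1) for a penalty $\phi$ that is smooth on this range and infinite elsewhere. Hence $y\mapsto\theta$ is injective. For fixed $(s_j)_{j\in J}$ it is affine in the other $s_i$, so it is onto $\mathbb R^n$. The range of $\psi$ is therefore a product of intervals, and $t_j$ is a function of $\psi_j$. Stationarity reads $\partial_j\phi(\psi)=t_j$, so $\phi$ is separable. ∎

*Remark 1.* The necessity part only uses minimality along each coordinate. It also covers the fixed points of exact coordinate descent on a nonconvex objective.

## 3 Consequences for regularization-based estimators

### 3.1 Separable penalties

A prior with independent entries might seem the natural partner of a separable penalty. Outside the Gaussian case, this is true only for orthogonal designs.

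**Corollary 1** (independent entries). *Suppose that the $Z_j$ are independent and non-Gaussian, and that the columns of $A$ are pairwise non-parallel. Then $\delta=0$ if and only if $A^\top\Sigma^{-1}A$ is diagonal. In particular, $\delta>0$ whenever $D>n$.*

*Proof.* If the matrix is diagonal, the problem decouples into scalar denoising problems, and [1] applies.

Conversely, let $\delta=0$. The $S_i$ are independent linear forms in the $Z_j$ and the coordinates of the whitened noise. The Darmois–Skitovich theorem [9] states that if two linear forms in independent variables are independent, every variable entering both is Gaussian. So each $a_j$ is parallel to some $c_i$. Hence $D=n$, and $A^{-1}Y=Z+A^{-1}B$ has independent entries. Dividing characteristic functions near the origin shows that $\operatorname{Cov}(A^{-1}B)=(A^\top\Sigma^{-1}A)^{-1}$ is diagonal. ∎

For invertible designs, [2] excludes the $\ell^1$ penalty because it is not smooth. The next result shows that smoothing it does not help, even if the prior is chosen freely.

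**Corollary 2** (only ridge regression remains). *Suppose that the columns of $A$ are pairwise non-parallel and that $A^\top\Sigma^{-1}A$ is not diagonal. Let $\phi(z)=\sum_j\lambda_j\rho(z_j)$, with $\lambda_j>0$ and $\rho$ proper, convex and lower semicontinuous. If, for some prior, $\psi(y)$ minimizes (1) for every $y$, then $\rho$ is a quadratic polynomial and $Y$ is Gaussian.*

*Proof.* The minimum of (1) is a convex function of $y$ with gradient $r(y)$, so it equals $V$ up to a constant. Taking convex conjugates and using Theorem 2,

$$\tfrac12r^\top\Sigma r+\sum_j\lambda_j\rho^*(a_j\cdot r/\lambda_j)=\sum_iV_i^*(c_i\cdot r)+\text{const}.\tag{14}$$

Both sides are finite near $0$, because $V$ is convex and tends to infinity.

Suppose every column is parallel to some $c_i$. Then $r^\top\Sigma r$ is separable in the coordinates $c_i\cdot r$, so $\Sigma=\sum d_ic_ic_i^\top$ for some scalars $d_i$. This makes $A^\top\Sigma^{-1}A$ diagonal, which was excluded.

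So some column is parallel to no $c_i$, and Lemma 1 makes $\rho^*$ a polynomial near $0$. By (14), so is each $V_i^*$. By (13), $Y$ is Gaussian. Now (14) is a quadratic polynomial on all of $\mathbb R^n$, so $\rho^*$ is a polynomial on $\mathbb R$. All terms are convex, so $(\rho^*)''$ is bounded and $\deg\rho^*\le2$. If $\rho^*$ were affine, $\rho$ would have a one-point domain and $\psi$ would be constant. Hence $\rho^*$ and $\rho$ have degree exactly $2$. ∎

Distinct potentials leave a little more room, but for a typical design most of the observation must still be Gaussian when $D\ll n^2$.

**Corollary 3** (generic designs). *Fix $\Sigma$. For almost every $A$ and for every prior with $\delta=0$, the number $k$ of non-Gaussian $S_i$ satisfies $k(k+1)/2\le D$.*

*Proof.* By condition 3, $\Sigma+A\Delta A^\top$ has corank $k$. Symmetric matrices of corank $k$ form a manifold of codimension $k(k+1)/2$, and $\Delta$ has $D$ parameters. If $k(k+1)/2>D$, the semialgebraic set of pairs $(A,\Sigma)$ admitting such a $\Delta$ has a null section for each $A$. By Fubini's theorem, it has a null section for almost every $\Sigma$. Invariance under $(A,\Sigma)\mapsto(CA,C\Sigma C^\top)$, for invertible $C$, extends this to every $\Sigma$. ∎

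### 3.2 Filter banks

Theorem 2 applied the rigidity theorem to the evidence. For filter banks we apply it to the Laplace transform of the posterior.

**Theorem 3.** *Let $A$ be invertible, and suppose that $P_Z$ is not lattice (for instance, it has a density). The following are equivalent.*

1. *For all $y$ in some nonempty open set, $\psi(y)$ minimizes (1) with a proper penalty $\sum_{j=1}^M\rho_j(w_j\cdot z)$, where each $\rho_j:\mathbb R\to\mathbb R\cup\{+\infty\}$ is continuous on its domain.*
2. *In some fixed basis, $Z$ has independent coordinates given $Y=y$, for every $y$.*

*In that case, a penalty with at most $2n$ terms works for all $y$.*

*Proof.* Put $G=A^\top\Sigma^{-1}A$, $u=A^\top\Sigma^{-1}y$ and $\mu(dz)=e^{-z^\top Gz/2}P_Z(dz)$. The posterior is proportional to $e^{u\cdot z}\mu(dz)$. The Laplace transform $L$ of $\mu$ lies in $\mathcal L_n$, and $\psi(y)=\nabla K(u)$. Up to a constant, the objective (1) is $F(z)-u\cdot z$, where $F=\phi+\frac12z^\top Gz$.

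Assume 1. Comparing the minimizers $z=\nabla K(u)$ and $z'=\nabla K(u')$ gives

$$u\cdot(z'-z)\le F(z')-F(z)\le u'\cdot(z'-z).$$

So $F$ has gradient $(\nabla K)^{-1}$ on a ball, and equals $\Phi$ there up to a constant. (This uniqueness of the penalty is known; see [1, 8].) Since $F$ is a ridge sum, Theorem 1 factorizes $L$. Thus $\mu$ and all its exponential tilts are products in one basis.

Assume 2. The convex conjugate $K^*$ is then a sum of $n$ ridge functions, and $\phi=K^*-\frac12z^\top Gz$ has the required form. ∎

*Remark 2.* The lattice hypothesis cannot be dropped. Let $n\ge2$, and let $P_Z$ have support $\{0,e_1,\dots,e_n\}$, where $\mu$ has masses $\mu_0,\dots,\mu_n$. On the simplex,

$$K^*(z)=\sum_{i=0}^nz_i\log(z_i/\mu_i),\qquad z_0=1-z_1-\dots-z_n ,$$

so a filter bank penalty yields $\psi$. Yet the posterior is a product in no basis, since a non-degenerate product has at least $2^n>n+1$ support points. Theorem 2 needs no such hypothesis: the evidence is of Fourier type even when the prior is discrete.

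## 4 Prospects

Our results decide when $\delta$ must be positive, but they do not estimate it. They are compatible with the asymptotic results of [4, 5, 6], where the risk is divided by $D$. A stable version of Theorem 1 could bound $\delta$ from below by a distance between $p_Y$ and the product densities.

For under-determined designs, we have only proved that the conditions of Theorem 2 are necessary. A converse must also involve $\mathbb E(Z\mid AZ)$, which the evidence does not determine.

Finally, we have not classified the lattice priors that admit a filter bank penalty. The entropy formula of Remark 2 suggests a link with discrete models whose maximum likelihood estimator is rational, since those estimators are products of powers of linear forms [15, 16].
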